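# How often is Tukey's halfspace median a sample point?

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the probability that the Tukey median of $n$ independent observations in $\mathbb R^p$ is itself an observation. Its supremum over all distributions that put no mass on hyperplanes is determined up to constants depending only on $p$. The order is $n^{-1/4}$ in the plane, and $n^{-1/4}\sqrt{\log n}$ in every dimension $p\ge3$. No symmetry, moment or density condition is needed.

***Key words:*** Data depth; Tukey median; deepest observation; distribution-free bound

**Mathematics Subject Classification Codes:** 62H05; 62G30; 60D05

## 1 Introduction

The median of an odd number of real observations is always one of them. The present paper asks how much of this property survives in higher dimensions.

For a sample $\mathcal X^n=\{X_1,\dots,X_n\}\subset\mathbb R^p$, the depth $D(x,\mathcal X^n)$ of Tukey (1975) is the smallest fraction of the sample in a closed halfspace containing $x$. Let $\lambda^*(\mathcal X^n)$ be its maximum. The maximizers form a convex polytope $\mathcal M$, the median region, whose centroid $T^*(\mathcal X^n)$ is the Tukey median; see Donoho and Gasko (1992). For a distribution $P$, the quantities $D(x,P)$ and $\lambda^*(P)$ are defined in the same way.

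Since $T^*$ is expensive to compute, Liu, Luo and Zuo (2016) (hereafter LLZ16) asked whether the deepest observation can be used in its place. They showed that, for data in general position, an observation in $\mathcal M$ is a vertex of $\mathcal M$. It therefore equals $T^*$ only if $\mathcal M$ is a singleton, and they gave examples where this happens.

Pokorný, Laketa and Nagy (2024) proved, under mild conditions, that the median region of a random planar sample is either a polygon or a single observation. For Gaussian samples, Minsker and Shen (2024) showed that its diameter is $o_P(n^{-1/2})$, and $O_P(n^{-3/4}\log^{3/2}n)$ in the plane.

None of these works asks *how often* the median is an observation. Call $P$ *smooth* if it gives no mass to hyperplanes, so that its samples are almost surely in general position. For an i.i.d. sample from $P$, put
$$\pi_n(P)=\Pr\{T^*(\mathcal X^n)\in\mathcal X^n\}.$$
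To our knowledge, it was not known whether $\pi_n(P)\to0$ for every smooth $P$ when $p\ge2$. We prove that
$$\sup_{P\text{ smooth}}\pi_n(P)\asymp n^{-1/4}L_n,\qquad L_n=\begin{cases}1,&p=2,\\ \sqrt{\log n},&p\ge3,\end{cases}$$
as $n\to\infty$ with $p$ fixed. Thus the deepest observation is rarely the median, whatever the distribution. However, the worst case does not improve with the dimension. As a byproduct, $\pi_n(P)=O(n^{-1/2})$ for each fixed smooth $P$ that is not halfspace symmetric.

Section 2 proves the upper bound, Section 3 constructs distributions that attain it, and Section 4 contains concluding remarks.

## 2 The upper bound for the probability

Throughout, $p\ge2$, $n$ is large, and $c,C$ denote positive constants depending only on $p$. Write $N(B)$ for the number of $X_1,\dots,X_n$ in a set $B$, and $E[w;A]$ for $E[w\mathbf 1_A]$. We use four known facts.

**(F1)** The variable $Z=n^{-1/2}\sup_H|N(H)-nP(H)|$, where $H$ ranges over halfspaces, satisfies $Ee^{4Z}\le C$. If a class of sets has at most $n^{C}$ traces on any $2n$ points, then with probability at least $1-n^{-10}$ all its members satisfy
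$$|N(B)-nP(B)|\le C\big(\sqrt{nP(B)\log n}+\log n\big).$$
See Boucheron, Bousquet and Lugosi (2005, Sections 3 and 5).

**(F2)** Every distribution has a point of depth at least $1/(p+1)$ (Donoho and Gasko, 1992).

**(F3)** For smooth $P$, the space splits into $2^p$ convex regions of equal mass such that each hyperplane misses the interior of one of them (Yao and Yao, 1985; Lehec, 2009). By iteration we fix $r\le C$ disjoint open convex *cells*, each of mass $1/r$, such that no hyperplane meets more than $r/(50p)$ of them.

**(F4)** There is a rule which, given $m\ge0$ independent points from $P$ labelled by membership in a halfspace $H$, returns a set $h$ with $E\,P(h\triangle H)\le2(p+1)/(m+1)$. This is the one-inclusion rule of Haussler, Littlestone and Warmuth (1994).

**Theorem 1.** *Suppose $P$ is smooth. Then $\pi_n(P)\le Cn^{-1/4}L_n$.*

The idea is as follows. An observation is the median only if the halfspaces realizing its depth cover the space. This takes at least three halfspaces, and so forces two equalities between counts. One equality has probability about $n^{-1/2}$. The other involves halfspaces that may differ in only $\sqrt n$ observations, and has probability at most about $n^{-1/4}L_n$. Finally, only about $\sqrt n$ observations can be deep enough to compete. Four lemmas make this precise.

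For a point $x$, define
$$H(u)=\{y:u^\top(y-x)\ge0\},\qquad k=nD(x,\mathcal X^n),\qquad \Delta=n-2k,$$
and let $U=\{u\ne0:N(H(u))=k\}$. The set $U$ is open, since a small change of $u$ brings no new observation into $H(u)$.

The first lemma sharpens the singleton criterion of LLZ16. Its sufficiency part is a version of the ray basis theorem of Rousseeuw and Ruts (1999).

**Lemma 1.** *Let $\mathcal X^n\cup\{x\}$ be in general position. Its Tukey median is $x$ if and only if $0\in\operatorname{conv}U$. In that case $\mathbb R^p$ is covered by at most $p+1$ halfspaces $H(u)$ with $u\in U\cap\mathbb Q^p$, and $k=n\lambda^*(\mathcal X^n)$.*

**Proof.** Since $U$ is open, $0\in\operatorname{conv}U$ is equivalent to:
$$\text{for every }v\ne0\text{ there is }u\in U\text{ with }u^\top v>0.\tag{1}$$
Condition (1) passes to $U\cap\mathbb Q^p$. By separation and Carathéodory's theorem, $0$ is then a convex combination of at most $p+1$ rational vectors of $U$. Their halfspaces cover $\mathbb R^p$, so $n\lambda^*(\mathcal X^n)\le k$.

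In the enlarged sample, $x$ has depth $(k+1)/(n+1)$. Interior points of $H(u)$, $u\in U$, have depth at most $k/(n+1)$. Hence (1) implies $\mathcal M=\{x\}$.

Conversely, let the median be $x$. Then $\mathcal M$ avoids all these interiors. As $U$ is open, $u^\top(y-x)<0$ for all $u\in U$ and $y\in\mathcal M\setminus\{x\}$. Since $x$ is the centroid, $\mathcal M=\{x\}$.

Fix $v\neq 0$ and let $y=x+tv$ with $t>0$ small. Some closed halfspace $H\ni y$ contains at most $k$ of the $n+1$ points. Put $S=\mathcal X^n\setminus H$, so that $y\notin\operatorname{conv}S$. By general position, $x$ is not on the boundary of the convex hull of any subset of $\mathcal X^n$. So $x\notin\operatorname{conv}S$ for small $t$, which gives $|S|\le n-k$. Therefore $|S|=n-k$ and $x\notin H$.

It follows that $y\notin\operatorname{conv}(S\cup\{x\})$. For small $t$, this means that $v$ lies outside the cone generated by $S-x$. Farkas' lemma gives $u$ with $u^\top v>0$ and $u^\top(X_i-x)\le0$ on $S$. Adding a small multiple of a vector that strictly separates $x$ from $S$ makes the latter inequalities strict. Then $u\in U$, which proves (1). $\square$

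Call a function $w$ of the sample an *$a$-weight* if $0<w\le1$ and replacing one observation changes $\log w$ by at most $a$.

**Lemma 2.** *Let $\rho,\sigma$ be disjoint sets with $P(\rho)\ge c$ and $P(\sigma)=q>0$. Let the event $A$ and the number $j$ be determined by the indices and positions of the observations outside $\rho\cup\sigma$. Then for any $a$-weight $w$,*
$$E[w;A,\ N(\sigma)=j]\le C\big(a+(nq)^{-1/2}\big)E[w;A]+e^{-cn}.$$

**Proof.** Condition on the outside observations. Except with probability $e^{-cn}$, the count $N(\sigma)$ is then binomial with variance $v\ge cnq$. We may assume $v\ge1$.

Starting at $j$ and moving in the direction of the mode, we meet at least $c\sqrt v$ consecutive values whose probabilities are at least $c$ times that of $j$. The conditional means of $w$ at consecutive values differ by a factor of at most $e^a$, as one sees by resampling in $\sigma$ a randomly chosen observation of $\rho$. Summing over the first $\lceil\min(c\sqrt v,1/a)\rceil$ of these values proves the claim. $\square$

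The next lemma shows that few points are nearly deepest, and that $\Delta$ is seldom much smaller than $\sqrt n$.

**Lemma 3.** *Let $g(x)=\sqrt n\,(\lambda^*(P)-D(x,P))$. Then*

(a) $\int e^{-g(x)}P(dx)\le(p+1)/\sqrt n$;

(b) $\Pr(\Delta\le t)\le C(t/\sqrt n)^5$ *for every $x$ and every $t\ge1$.*

**Proof.** (a) It suffices to show that $Q=\{y:D(y,P)\ge\lambda^*(P)-t\}$ has mass at most $(p+1)t$. By (F2) we may assume $t<\lambda^*(P)$, so that $Q$ is compact. We may also assume $P(Q)>0$.

Apply (F2) to the restriction of $P$ to $Q$. This gives a point $z$ such that $P(H\cap Q)\ge P(Q)/(p+1)$ for each closed halfspace $H\ni z$. Translate $H$ to a halfspace $H'\subset H$ that only touches $Q$. Then $P(H')\ge\lambda^*(P)-t$ and $P(H'\cap Q)=0$. Hence
$$\lambda^*(P)\ge D(z,P)\ge\lambda^*(P)-t+P(Q)/(p+1).$$

(b) Rotate $H(u)$ through half a turn, with $u$ in a fixed plane. By smoothness, the rotation splits into six steps, each sweeping two opposite wedges of total mass $1/6$. Let $\sigma_j$ be the heavier wedge of step $j$ and $\sigma_j'$ the other.

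Almost surely, the halfspaces at the ends of each step contain between $k$ and $n-k$ observations. So $|N(\sigma_j)-N(\sigma_j')|\le\Delta$. Five applications of Lemma 2, with $w=1$ and $\rho=\sigma_6$, show that any prescribed values of the first five differences have probability at most $Cn^{-5/2}$. There are at most $(2t+1)^5$ choices of values. $\square$

For two cells $\rho,\rho'$, let $\mathcal F(\rho,\rho')$ be the family of halfspaces $H(u)$, $u\in\mathbb Q^p$, that contain $\rho$ and miss $\rho'$. Put $\operatorname{dist}(H,H')=nP(H\triangle H')$. Let $\mathcal T_s$ be the event that the set of minimizers of $N$ over $\mathcal F=\mathcal F(\rho,\rho')$ has diameter in $[s,2s)$.

The following bound on ties is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). For earlier results on the diameter of the set of empirical minimizers, see Caponnetto and Rakhlin (2006).

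**Lemma 4.** *If $n^{1/20}\le s\le n$ and $w$ is an $a$-weight with $a\le6/\sqrt s$, then*
$$E[w;\mathcal T_s]\le CL_ns^{-1/2}Ew+Cn^{-5}.$$

**Proof.** *For $p=2$:* Since all members of $\mathcal F$ contain $\rho$, their normals lie in a half circle. Along it, $\operatorname{dist}$ is continuous and additive. Cut the half circle into arcs of length $s/4$, the last possibly shorter.

Consider a full arc $J$ with members of $\mathcal F$ on both sides, and call these two subfamilies $\mathcal F^-$ and $\mathcal F^+$. Let $\sigma_J$ be the heavier open sector swept along $J$, so that $nP(\sigma_J)\ge s/8$. All members of one subfamily contain $\sigma_J$, and all members of the other miss it. In particular, $\sigma_J$ is disjoint from $\rho$.

Let $A_J$ be the event that all minimizers over $\mathcal F^-$, and all minimizers over $\mathcal F^+$, lie within $2s$ of $J$. This event is determined by the observations outside $\rho\cup\sigma_J$. On $A_J$, every minimizer over $\mathcal F$ lies within $2s$ of $J$. Hence at most 20 of the events $A_J$ occur together.

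On $\mathcal T_s$, some full arc $J$ has minimizers on both sides. For this arc, $A_J$ occurs and the minima over $\mathcal F^-$ and $\mathcal F^+$ agree. Given the outside observations, this equality prescribes $N(\sigma_J)$. Now apply Lemma 2 and sum over $J$.

*For $p\ge3$:* Draw an independent auxiliary sample of size $m=\lfloor n/(8s)\rfloor$ from $P$. For $H\in\mathcal F$, let $h(H)$ be the set that (F4) returns when $H$ labels this sample. Put $q=128(p+1)s/n$, and call $H$ *good* if $P(h(H)\triangle H)\le q$.

By Markov's inequality, each $H$ is good with probability at least $7/8$. If $\operatorname{dist}(H,H')\le2s$, the two halfspaces give the same labels with probability at least $3/4$. For such a pair,
$$\Pr\{H,H'\text{ are good and }h(H)=h(H')\}\ge1/2.\tag{2}$$

Fix the auxiliary sample. For good $H$, define
$$\varphi_H=\mathbf 1_{h(H)\setminus H}+b_H\mathbf 1_{\rho'},\qquad \psi_H=\mathbf 1_{H\setminus h(H)}+b_H'\mathbf 1_{\rho}.$$
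For other $H$, omit the first terms. Choose $b_H,b'_H\in[0,rq]$ so that both functions have $P$-integral exactly $q$. Note that $\varphi_H$ vanishes on $H$ and $\psi_H$ vanishes off $H$.

Enumerate $\mathcal F$. Let $H^*$ be the first minimizer of $N$, and $H^{(i)}$ the first minimizer after $X_i$ is deleted. If $X_i\in H^*$, or if $X_i\notin H^{(i)}$, then $H^{(i)}=H^*$. Consider
$$\zeta_i=\varphi_{H^*}(X_i)-\varphi_{H^{(i)}}(X_i)+\psi_{H^{(i)}}(X_i)-\psi_{H^*}(X_i).$$
It vanishes when $H^{(i)}=H^*$. Otherwise $X_i\in H^{(i)}\setminus H^*$, and so
$$\zeta_i=\varphi_{H^*}(X_i)+\psi_{H^{(i)}}(X_i)\ge0.$$
If in addition both halfspaces are good and have the same set $h$, then $\zeta_i\ge1$, because $X_i$ lies either in $h\setminus H^*$ or in $H^{(i)}\setminus h$.

We next bound $E[w\sum_i\zeta_i]$. The map $h$ takes at most $n^C$ values. By (F1), with probability $1-O(n^{-10})$, all the sums $\sum_i\varphi_H(X_i)$ and $\sum_i\psi_H(X_i)$ are within $C\sqrt{s\log n}$ of $nq$. They never exceed $Cn$.

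On the other hand, $H^{(i)}$ does not depend on $X_i$. Given the other observations, $w$ is within a factor $e^a$ of its conditional mean. Hence $E[w\varphi_{H^{(i)}}(X_i)]$ and $E[w\psi_{H^{(i)}}(X_i)]$ lie between $e^{-a}qEw$ and $e^aqEw$. As $nqa\le C\sqrt s$, we obtain
$$E\Big[w\sum_i\zeta_i\Big]\le C\sqrt{s\log n}\;Ew+Cn^{-9}.$$
Let $I=\{i:H^{(i)}\ne H^*,\ \operatorname{dist}(H^{(i)},H^*)\le2s\}$. Averaging over the auxiliary sample and using (2) gives
$$E[w|I|]\le C\sqrt{s\log n}\;Ew+Cn^{-9}.\tag{3}$$

On $\mathcal T_s$, some minimizer $H'$ has $\operatorname{dist}(H',H^*)\ge s/3$. By (F1), $N(H'\triangle H^*)\ge s/6$ except with probability $n^{-10}$. Since $N(H')=N(H^*)$, half of these observations lie in $H'\setminus H^*$. For each such $X_i$, the halfspace $H^{(i)}$ contains $X_i$ and is a minimizer for the full sample, so $i\in I$. Thus $|I|\ge s/12$, and (3) finishes the proof. $\square$

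**Proof of Theorem 1.** Let $\mathcal E_x$ be the event $\{0\in\operatorname{conv}U\}$. By Lemma 1 and exchangeability,
$$\pi_{n+1}(P)=(n+1)\int\Pr(\mathcal E_x)\,P(dx).$$
In view of Lemma 3(a), it is enough to prove that, for every $x$,
$$\Pr(\mathcal E_x)\le Cn^{-3/4}L_ne^{-g(x)}+Cn^{-2}.\tag{4}$$
Part (**I**) finds the two equalities, and Part (**II**) bounds their probability.

(**I**) By Lemma 3(b) and (F1), we may discard an event of probability $Cn^{-2}$ and assume the following:

- $\Delta\ge n^{1/10}$;
- every observation lies in a cell, and no cell holds more than $2n/r$ of them;
- $\operatorname{dist}(H,H')\ge N(H\triangle H')/2$ whenever $N(H\triangle H')\ge n^{1/10}/p$.

Suppose $\mathcal E_x$ occurs, and take the covering from Lemma 1. Let $H_1$ be one of its members. Since $k\le n/2$, another member $H_2$ has $N(H_2\setminus H_1)\ge n/(2p)$. These two miss at least $\Delta$ observations, so a third member $H_3$ contains at least $\Delta/p$ of those. Consequently
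$$N(H_1\triangle H_2)\ge n/p,\qquad N(H_i\triangle H_j)\ge\Delta/p\quad(i\ne j).\tag{5}$$

Let $\alpha_j$ count the observations in $H_j$ but in neither of the other two. Let $\beta_j$ count those in both of the others but not in $H_j$. The three halfspaces have equal counts, so $\alpha_j-\beta_j$ does not depend on $j$. By (5), one of the six numbers is at least $n/(4p)$.

The cells met by the three boundaries hold fewer than $n/(8p)$ observations. So any of the six regions with at least $n/(8p)$ observations contains a whole cell. This leaves two cases.

*Case (a): $|\alpha_j-\beta_j|\ge n/(8p)$.* There are cells $\sigma_1,\sigma_2,\sigma_3$ such that either each $H_j$ contains $\sigma_j$ and misses the other two, or each $H_j$ misses $\sigma_j$ and contains the other two.

*Case (b): $|\alpha_j-\beta_j|<n/(8p)$.* After relabelling, $\alpha_1,\beta_1\ge n/(8p)$. There are then cells $\rho,\rho'$ with $H_2,H_3\in\mathcal F(\rho,\rho')$ and $H_1\in\mathcal F(\rho',\rho)$. By (5), $\mathcal T_s$ occurs for some power of two $s$ with $\Delta/(4p)\le s\le n$.

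(**II**) For $1\le s\le n$, define
$$w_s=\exp\Big(-\frac{n\lambda^*(\mathcal X^n)-k}{\sqrt n}\Big)\Big(\frac{s}{\max(s,\Delta)}\Big)^2.$$
This is an $a_s$-weight with $a_s=6/\min(s,\sqrt n)\le6/\sqrt s$. Its first factor is at most $e^{-g(x)+2Z}$. By Lemma 3(b), its second factor has second moment at most $C\min(1,s^4/n^2)$. The Cauchy–Schwarz inequality gives
$$Ew_s\le Ce^{-g(x)}\min(1,s^2/n).\tag{6}$$
By Lemma 1, the first factor equals 1 on $\mathcal E_x$. There are at most $C$ choices of cells and containment patterns, so we may fix one.

In Case (a), $w_n=1$. Condition on the observations outside the three cells. Among the $H(u)$ with the containment pattern of $H_j$, the minimum count is a known number plus or minus $N(\sigma_j)$, with the same sign for all $j$. The three minima agree and $\sum_jN(\sigma_j)$ is known, so all three counts are prescribed. Two applications of Lemma 2, together with (6), bound the probability of this case by
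$$Cn^{-1}e^{-g(x)}+Ce^{-cn}.$$

In Case (b), $w_s\ge(4p)^{-2}$. The event $\mathcal T_s$ is determined by the observations outside $\rho\cup\rho'$. Given these, equality of the minima over $\mathcal F(\rho,\rho')$ and $\mathcal F(\rho',\rho)$ prescribes $N(\rho')$. By Lemma 2, Lemma 4 and (6), the probability of this case is at most
$$C\sum_s a_sE[w_s;\mathcal T_s]+Cn^{-4}\le CL_ne^{-g(x)}\sum_s\frac{\min(1,s^2/n)}{\sqrt s\,\min(s,\sqrt n)}+Cn^{-4},$$
where $s$ runs over the powers of two in $[n^{1/20},n]$. The summand is $\sqrt s/n$ for $s\le\sqrt n$, and $(ns)^{-1/2}$ for $s\ge\sqrt n$. The sum is therefore at most $Cn^{-3/4}$. This proves (4), and with it the theorem. $\square$

**Remark.** Suppose $P$ is fixed, smooth and not halfspace symmetric, that is, $\lambda^*(P)<1/2$. Then $\pi_n(P)=O(n^{-1/2})$.

Indeed, for some $\varepsilon=\varepsilon(P)>0$ we have $\Delta\ge\varepsilon n$ with probability $1-O(n^{-10})$, uniformly in $x$. Refine the partition in (F3) according to $\varepsilon$. In Case (b), (5) then gives a third cell that lies in one of $H_2,H_3$ and misses the other. The two equalities prescribe the counts of all three cells, as in Case (a). So $n^{-3/4}L_n$ may be replaced by $n^{-1}$ in (4), with a constant depending on $P$.

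## 3 Can the upper bound be attained?

It can, including the logarithmic factor.

**Theorem 2.** *For every $p\ge2$ and all large $n$, there is an absolutely continuous $P$ on $\mathbb R^p$ with $\pi_n(P)\ge cn^{-1/4}L_n$.*

The construction makes one of the two equalities automatic. About $\sqrt n$ candidates are placed almost on a line, and one of them balances the counts. What remains is a tie for the largest of $M$ clusters, each of size about $\sqrt n$. The construction has room for two clusters in the plane, and for polynomially many when $p\ge3$.

We represent the data by signed points, as in an affine Gale diagram. Let $d=p-1$. Given an observation $x$, write each other observation as
$$x+\varepsilon_iR_i(y_i,1),\qquad \varepsilon_i=\pm1,\quad R_i>0,\quad y_i\in\mathbb R^d.$$
For $S\subset\mathbb R^d$, put $W(S)=\sum_{y_i\in S}\varepsilon_i$.

**Lemma 5.** *Let the sample be in general position, let $\tau=W(\mathbb R^d)$, and let $v,v'\in\mathbb R^d$. Then $x$ is the Tukey median if the following hold:*

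(i) *$0\le W(S)\le\tau$ for every $S=\{y:\theta^\top y>t\}$ with $\|\theta\|=1$ and $t>0$;*

(ii) *$W\{v^\top y>1\}=W\{v'^\top y>1\}=\tau$, and no $y_i$ lies on either boundary;*

(iii) *$(v+v')^\top y_i<2$ for all $i$.*

**Proof.** Let $n_-$ be the number of negative signs, and put $f_u(y)=u^\top(y,1)$. If $f_u$ vanishes at no $y_i$, then $H(u)$ contains exactly $n_-+W\{f_u>0\}$ of the other observations. By (i) and complementation, this is at least $n_-$ for a dense set of $u$. Since $U$ is open, the minimum count is at least $n_-$.

The functions $1-v^\top y$, $1-v'^\top y$ and $(v+v')^\top y-2$ all attain this count, and their sum is zero. So $0\in\operatorname{conv}U$, and Lemma 1 applies. $\square$

**Proof of Theorem 2.** The proof has four steps.

(**S1**) *The distribution.* Let $z=1$ if $p=2$, and $z=\sqrt{(\log n)/10}$ if $p\ge3$. Put
$$M=\lceil ze^{z^2/2}\rceil,\qquad \mu=K\sqrt n,\qquad\gamma=n^{0.35},$$
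where $K=K(p)$ is large. Then $M=2$ in the plane. In all cases $M\le n^{0.1}$ and $M\gamma=o(\mu)$.

Choose distinct unit vectors $v_1,\dots,v_M\in\mathbb R^d$, and $b\in(0,1/4]$ with $v_j^\top v_l\le1-2b$ for $j\ne l$. Take $\eta\le b/10$ small, and then $\delta\le\eta/2$ much smaller. Define
$$B_j(\eta)=\{\xi:v_j^\top\xi=1,\ \|\xi-v_j\|\le\eta\},\qquad \Gamma_j=\{t\xi:|t-1|\le\delta,\ \xi\in B_j(2\eta)\},$$
and $\Gamma_0=\{\|y\|\le1/2\}$. For $d=1$, the disc $B_j(\eta)$ is a single point. We have
$$v_j^\top y\le1-b\quad\text{and}\quad\|y\|\le2\qquad(y\in\Gamma_l,\ l\ne j,\ j\ge1).\tag{7}$$

The distribution $P$ is a mixture. In the components below, an observation is $\varepsilon R(y,1)$ with $R$ uniform on $[1,2]$. The variable $V$ is uniform on $(0,1)$, all choices are independent, and $j=1,\dots,M$.

| Component | Probability | Sign $\varepsilon$ | Position $y$ |
|---|---|---|---|
| outer plate $j$ | $\mu/n$ | $+$ | $(1+\delta V)\xi$, with $\xi$ uniform on $B_j(\eta)$ |
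| inner plate $j$ | $\mu/n$ | $-$ | $(1-\delta V)\xi$, with $\xi$ uniform on $B_j(\eta)$ |
| guard $j$ | $\gamma/n$ | $+$ | $(1+\delta V)\xi$, with $\xi$ uniform on $B_j(2\eta)$ |
| ball | $\mu/n$ | $+$ | uniform on $\Gamma_0$ |
| filler | remaining mass | fair | uniform on $\lVert y\rVert\le\eta$ |

One further component, the *core*, has probability $\mu/(20n)$. It is uniform on the cylinder $\{\|y\|\le\omega^2\}\times[-\omega,\omega]\subset\mathbb R^p$, where $\omega>0$ is chosen last. Every component is absolutely continuous.

(**S2**) *An event of probability at least $cn^{-1/4}L_n$.* Let $\nu_j$ be the total number of observations from outer plate $j$ and guard $j$. Let $m$ be the number of core observations. Consider three events.

- $A_1$: the value $\tau=\max_j\nu_j$ is attained at least twice, and $\tau\equiv n-1\pmod 2$.
- $A_2$: for each plate, each guard and the ball, the number of its points $y$ in any halfspace, or in $\mathbb R^d$, is within $n^{0.3}$ of its mean. Also, $m$ is within $n^{0.3}$ of its mean.
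- $A_3$: the signs of the filler points in any halfspace, or in $\mathbb R^d$, sum to at most $\mu/100$ in absolute value.

By (F1), $\Pr(A_2^c)=O(n^{-9})$. The supremum in $A_3$ is a Rademacher sum over a VC class, so its expectation is at most $C\sqrt n$ (Boucheron et al., 2005, Section 3). For large $K$, the event $A_3$ thus has probability at least $1/2$ given the component labels and all non-filler observations.

Put $\mu'=\mu+\gamma$. By Poisson approximation of the binomial total, $(\nu_1,\dots,\nu_M)$ is within $M\mu'/n=O(n^{-0.4})$ in total variation of $M$ independent copies of a Poisson variable $\nu$ with mean $\mu'$. For integers $l$ with $z\le(l-\mu')/\sqrt{\mu'}\le z+1/z$, Stirling's formula gives
$$\Pr(\nu=l)\ge\frac{cz}{M\sqrt\mu},\qquad\Pr(\nu\ge l)\le\min\Big(\frac12,\frac CM\Big).$$
So the probability that exactly two copies equal $l$ and the rest are smaller is at least $cz^2/\mu$. There are at least $c\sqrt\mu/z$ such integers of the required parity. Therefore
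$$\Pr(A_1\cap A_2\cap A_3)\ge cz/\sqrt\mu\ge cn^{-1/4}L_n.\tag{8}$$

(**S3**) *Choice of the candidate.* Fix $n$ and an index $l$, and suppose $X_l$ is a core observation. Given the labels and the core observations, the remaining observations have a joint density. Translating them all by $X_l$ therefore changes their law by $o(1)$ in total variation as $\omega\to0$.

After this translation, their signs and positions as seen from $x=X_l$ are exactly those generated in (**S1**). With probability tending to one, the other core observations have $\|y_i\|\le\eta$. If $X_l$ is the $i$th lowest core observation in the last coordinate, their signs sum to $m+1-2i$.

Let $W'$ be the sum of all non-core signs. On $A_1\cap A_2\cap A_3$,
$$|\tau-W'|\le\mu/50<m-1,\qquad \tau-W'\equiv(n-1)-(n-m)=m-1\pmod2.$$
So some rank $i$ gives $W(\mathbb R^d)=\tau$. We show in (**S4**) that Lemma 5 then applies.

The events $\{T^*=X_l\}$ are almost surely disjoint. Summing over $l$, we will thus obtain
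$$\liminf_{\omega\to0}\pi_n(P)\ge\Pr(A_1\cap A_2\cap A_3),$$
which together with (8) proves the theorem.

(**S4**) *Verification of Lemma 5.* Take for $v,v'$ two of the $v_j$ with $\nu_j=\tau$. By (7), $W\{v_j^\top y>1\}=\nu_j$, which gives (ii). Also $(v+v')^\top y_i\le2+\delta-b<2$, which gives (iii).

For (i), fix $S=\{\theta^\top y>t\}$ with $\|\theta\|=1$ and $t>0$. Write $W_j=W(S\cap\Gamma_j)$.

*The term $W_0$.* The filler and the core together contribute at most $0.07\mu$ in absolute value. They contribute only if $t<\eta$, and in that case $S$ contains at least $40\%$ of the volume of $\Gamma_0$, as $\eta$ is small. Moreover, $S$ never contains more than half of $\Gamma_0$. Hence $0\le W_0\le0.6\mu$.

*Each $W_j$, $j\ge1$, is nonnegative.* This is clear if $S$ contains no point of inner plate $j$. Suppose it contains one. Since $S$ is preserved by dilations with factor at least 1, it contains a point of $B_j(\eta)$, and hence at least a fraction $2^{-d}$ of $B_j(2\eta)$. For the same reason, the mean count of the outer plate in $S$ is at least that of the inner plate. So
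$$W_j\ge2^{-d}\gamma-3n^{0.3}>0.$$
This proves $W(S)\ge0$.

*The upper bound.* If $S$ misses $\Gamma_0$ and meets at most one other $\Gamma_j$, then $W(S)\le\max_j\nu_j=\tau$. Otherwise, whenever $S$ meets $\Gamma_j$ with $j\ge1$, it also meets some $\Gamma_l$ with $l\ne j$. We claim that $W_j\le2\gamma$ in this case.

The mean counts of the two plates in $S$ differ by at most
$$\mu\Pr(|\theta^\top\xi-t|\le2\delta),\qquad\xi\text{ uniform on }B_j(\eta).\tag{9}$$
Suppose (9) is nonzero, so that $|\theta^\top v_j-t|\le2\eta$. If $\|\theta+v_j\|\le b/4$, then $t<0$, which is excluded. If $\|\theta-v_j\|\le b/4$, then $t>1-b/2$, while (7) gives $\theta^\top y\le1-b/2$ on $\Gamma_l$. This is excluded too, because $S$ meets $\Gamma_l$.

So the component of $\theta$ orthogonal to $v_j$ has length at least $b/8$. For $d=1$ this is impossible. For $d\ge2$ it bounds (9) by $C\mu\delta/(b\eta)$, which is at most 1 for small $\delta$. Hence $W_j\le1+\gamma+3n^{0.3}\le2\gamma$, as claimed. Finally,
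$$W(S)\le0.6\mu+2M\gamma<\tau.$$
This establishes (i) and completes the proof. $\square$

## 4 Concluding remarks

Theorems 1 and 2 give a quantitative answer to the question of LLZ16. In every fixed dimension $p\ge2$, a procedure that returns a sample point misses the Tukey median with probability tending to one, uniformly over smooth distributions. The largest possible chance of success has order $n^{-1/4}L_n$. In the plane, under the conditions of Pokorný et al. (2024), Theorem 1 also bounds the probability that the median region is not a polygon.

The distributions in Theorem 2 depend on $n$, and the remark in Section 2 shows that no fixed distribution without halfspace symmetry attains their rate. We have not determined the slowest rate for a fixed halfspace symmetric distribution, nor the dependence of the constants on $p$.

## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

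Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *J. Mach. Learn. Res.* 7, 2565–2583.

Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* 20, 1803–1827.

Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.* 115, 248–292.

Lehec, J. (2009). On the Yao–Yao partition theorem. *Arch. Math.* 92, 366–376.

Liu, X., Luo, S. and Zuo, Y. (2016). Some results on the computing of Tukey's halfspace median. arXiv:1604.05927.

Minsker, S. and Shen, Y. (2024). Improved performance guarantees for Tukey's median. arXiv:2410.00219.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7, 105–113.

Pokorný, D., Laketa, P. and Nagy, S. (2024). Another look at halfspace depth: flag halfspaces with applications. *J. Nonparametr. Stat.* 36; arXiv:2209.11445.

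Rousseeuw, P. J. and Ruts, I. (1999). The depth function of a population distribution. *Metrika* 49, 213–244.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. International Congress of Mathematicians* 2, 523–531.

Yao, A. C. and Yao, F. F. (1985). A general approach to d-dimensional geometric queries. *Proc. 17th ACM Symposium on Theory of Computing*, 163–168.
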